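# Limits of the Separation Principle for Minimum-Variance Rejection of Unknown Inputs in Linear Continuous-Time Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much memory a linear controller needs to minimize a quadratic noise cost while exactly rejecting prescribed unknown inputs from prescribed outputs of an $n$-state linear system. The answer depends on whether the sets of inputs to be rejected from the different outputs are nested. On a finite horizon, with order measured by Hankel rank, there are two cases. (i) If these sets form a chain with $k$ nonempty members and rejection is possible, the optimal controller has order at most $(2k+1)n$, also for time-varying plants. This bound is attained for all $n$ and $k$. (ii) For every other pattern, the optimal controller of almost every time-invariant plant has infinite order, provided there are at least as many sensors as unknown inputs and at least as many controls as protected outputs. For suitable time-varying plants with one state, all controllers of a given order miss the optimal cost by an arbitrarily large factor. In steady state, under the standard $H_2$ assumptions, the sharp bound for nested patterns is again $(2k+1)n$, whereas the worst-case order for general patterns with $O(n)$ inputs and outputs is $\Theta(n^3)$.

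## I. Introduction

When a linear system is disturbed only by Gaussian white noise, a quadratic cost is minimized by a Kalman–Bucy filter followed by a gain [2]. The optimal controller therefore has no more states than the plant. Many disturbances, such as wind, sensor faults and the actions of other vehicles, have no reliable statistical model. It is then natural to require that certain outputs not respond to them at all.

For such systems, Yong, Zhu and Frazzoli [1] give an $n$-state minimum-variance unbiased (MVU) filter and use it for feedback and disturbance rejection. Their separation principle [1, Theorem 8] concerns stability: the filter and the state feedback can be designed independently. We ask how far it can be strengthened to a statement about optimality. Does the best rejecting controller consist of an $n$-state filter and a gain? If not, does some larger filter suffice?

*Literature review.* Exact rejection by measurement feedback is classical when one group of inputs is to be rejected from one group of outputs [3], [4]. Several such requirements lead to simultaneous linear matrix equations [5]. Optimization under decoupling constraints is studied in [6]–[8], and the relation between $H_2$ control and decoupling was recently revisited in [9]. We know of no sharp bound on the order of the optimal controller for a general rejection pattern.

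The closest results on order come from decentralized control. For a block-triangular plant with a matching information constraint, the optimal steady-state controller has $2n$ states for two players [10]. Under a solvability assumption, it has $(k+1)n$ states for $k+1$ players [11]. These are special nested rejection problems, in which each player's control must be unaffected by faults in the sensors that it may not read. Finite-dimensional statistics for a class of graphs are found in [12], under restrictions on noise correlation and cost coupling. Without those restrictions, steady-state controllers with up to $n^2$ states occur [13], [12, Remark 5]. Vectorization shows that steady-state optima of this kind are rational [14]. A team problem without a finite-dimensional optimal linear solution goes back to Whittle and Rudge [15].

*Contributions.* We treat linear controllers and every pattern of rejection requirements. First, for a feasible nested pattern of depth $k$, we bound the optimal order by $(2k+1)n$, with no triangularity assumption on the plant. The bound is sharp. Thus a single requirement can need $3n$ states, against $n$ in [1] and $2n$ in [10]. When the unknown-input feedthrough has full column rank, we also identify the $2k+1$ state estimates that form the controller's memory.

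Next, we show that nestedness is necessary for any finite bound on a finite horizon. For every other pattern, given enough sensors and controls, almost every time-invariant plant has an optimal controller of infinite order. This happens although the problem is convex and centralized, and although an $n$-state controller of the form used in [1] meets all the requirements. For time-varying plants, no order depending only on the dimensions guarantees even a constant-factor approximation.

Finally, in steady state and with all signal dimensions $O(n)$, we show that the worst-case order is cubic in $n$, beyond the quadratic growth in [13].

*Notation.* The rank, range, adjoint and Moore–Penrose inverse of $X$ are $\operatorname{rk}X$, $\operatorname{ran}X$, $X^*$ and $X^\dagger$. We identify an integral operator with its kernel. The norm $\|X\|$ is the Hilbert–Schmidt norm, which is the $L^2$ norm of the kernel. For an index set $\mathcal D$, $d_{\mathcal D}$ is the corresponding subvector of $d$. The stable proper and stable strictly proper real rational matrices are denoted by $RH_\infty$ and $RH_2$.

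## II. Problem Statement

On a horizon $[0,T]$, consider the plant
$$
\begin{aligned}
\dot x&=Ax+Bu+Gd+Ww, & z&=Mx+Nu,\\
y&=Cx+Hd+v, & e&=Ex+Fu.
\end{aligned}\tag{1}
$$
Here $x\in\mathbb R^n$ is the state, $u\in\mathbb R^m$ the control, $d\in\mathbb R^p$ an unknown deterministic square-integrable input, and $y\in\mathbb R^l$ the measurement. The output $z\in\mathbb R^{n+m}$ defines the cost, and $e\in\mathbb R^r$ is the *protected output*.

The noises $w\in\mathbb R^n$ and $v\in\mathbb R^l$ are Gaussian and white with unit intensity. The initial state is $W_0w_0$, where $w_0\in\mathbb R^n$ is standard Gaussian. The three components of $\omega=(w_0,w,v)$ are independent. The equations for $x$ and $y$ are the white-noise model of [1], with the noises normalized and the known control feedthrough subtracted.

All matrices are continuous in $t$, and $N(t)$ has full column rank. We call the plant *regular* if, in addition, $H(t)$ has full column rank and $F(t)$ has full row rank for all $t$.

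A *controller* is a map
$$
u(t)=\int_0^tK(t,s)y(s)\,ds
$$
with $K\in\mathcal K$, the space of square-integrable kernels on $\Delta=\{0\le s\le t\le T\}$. A direct term, such as one that feeds an input estimate forward, would pass white noise to $z$ and make the cost infinite. The cost is
$$
J(K)=\mathbb E\int_0^T|z-\mathbb Ez|^2\,dt .
$$
It does not depend on $d$, and it is the usual LQG cost when $d=0$.

A *rejection pattern* is a set $\mathcal S\subseteq\{1,\dots,r\}\times\{1,\dots,p\}$. A controller is *feasible* if $e_i$ is *free of* $d_j$ for every $(i,j)\in\mathcal S$, meaning that the closed-loop map from $d_j$ to $e_i$ is zero.

*Objective.* We seek sharp bounds, in terms of $n$ and $\mathcal S$, on the order of the feasible controller of least cost.

## III. Preliminary Material

We use the standard input–output notion of order for time-varying systems (cf. [16]).

**Definition 1 (Order).** For $0<\tau<T$, the Hankel block $K_\tau:L^2(0,\tau)\to L^2(\tau,T)$ is the restriction of $K$ to $s<\tau<t$. The *order* of $K$ is $\sup_\tau\operatorname{rk}K_\tau$.

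A linear filter with $\nu$ states followed by a gain has order at most $\nu$, however its coefficients vary in time. Conversely, $K_\tau y$ is a state with $\operatorname{rk}K_\tau$ coordinates. Together with the later measurements, it determines the later controls and its own later values.

**Definition 2 (Nested and crossed patterns).** The pattern is *nested* if the sets $\{j:(i,j)\in\mathcal S\}$, $1\le i\le r$, form a chain under inclusion. Its *depth* $k$ is the number of distinct nonempty sets among them. A pattern that is not nested is *crossed*.

For a nested pattern, list these sets as $\mathcal D_1\supset\dots\supset\mathcal D_k$. Let $\mathcal E_j$ index the outputs that must be free of all of $d_{\mathcal D_j}$. Then
$$
\mathcal E_1\subset\dots\subset\mathcal E_k,\qquad \mathcal S=\bigcup_{j=1}^k\mathcal E_j\times\mathcal D_j .
$$
A crossed pattern has two incomparable sets. After renumbering, it satisfies
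$$
(1,1),(2,2)\in\mathcal S,\qquad (1,2),(2,1)\notin\mathcal S.\tag{2}
$$

### A. Affine Parametrization of the Closed Loop

Let $P_{ab}$ be the open-loop map from a signal $b$ to a signal $a$. If $V\in\mathcal K$ is square, then $V$ is a Volterra operator, so $I-V$ is invertible and $(I-V)^{-1}-I\in\mathcal K$. Hence
$$
Q=K(I-P_{yu}K)^{-1},\qquad K=Q(I+P_{yu}Q)^{-1}\tag{3}
$$
are mutually inverse bijections of $\mathcal K$. We have $u=Q\eta$, where $\eta=y-P_{yu}u$ is the output of the uncontrolled plant. The problem becomes
$$
\min_{Q\in\mathcal K}\|P_{z\omega}+P_{zu}QP_{y\omega}\|^2\quad\text{subject to}\quad (P_{ed}+P_{eu}QP_{yd})_{ij}=0,\ \ (i,j)\in\mathcal S.\tag{4}
$$

**Proposition 1.** *If a feasible controller exists, there is a unique optimal controller $K^\star$. For a regular plant, a controller of order at most $n$ is feasible for every pattern.*

*Proof.* The operator $N^\dagger P_{zu}$ is the identity plus a Volterra operator, so $P_{zu}$ is bounded below. Also $P_{y\omega}P_{y\omega}^*\succeq I$. Thus (4) minimizes a quadratic with coercive Hessian over a closed affine set, which gives the first claim.

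For the second, take
$$
\dot{\hat x}=A\hat x+Bu+L(y-C\hat x),\qquad \hat x(0)=0,\qquad u=-F^\dagger E\hat x,\tag{5}
$$
with any continuous $L$ such that $LH=G$, for instance $L=GH^\dagger$. Then $x-\hat x$ is free of $d$, and $e=E(x-\hat x)$. ∎

When $H$ has full column rank, the state estimator of [1] has the form in (5). So (5) includes a separated controller of the kind considered there.

### B. A Rank Inequality

The bounds for nested patterns rest on splitting an operator into rectangular blocks. A related use of nested projections appears in [11].

**Lemma 1.** *Let $X:\mathcal P\to\mathcal F$ be a bounded operator between Hilbert spaces. Let $U_1,\dots,U_k$ be bounded operators defined on $\mathcal F$ with decreasing kernels, and let $V_1,\dots,V_k$ be bounded operators into $\mathcal P$. Let $\Pi_j$ and $\Theta_j$ be the orthogonal projections onto $\ker U_j$ and $(\operatorname{ran}V_j)^\perp$. Put $\Pi_0=I$, $\Pi_{k+1}=0$ and $\Theta_{k+1}=I$. If*
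$$
\operatorname{rk}(\Pi_jX\Theta_{j+1})\le\nu_1\quad(0\le j\le k),\qquad \operatorname{rk}(U_jXV_j)\le\nu_2\quad(1\le j\le k),
$$
*then $\operatorname{rk}X\le(k+1)\nu_1+k\nu_2$.*

*Proof.* Write $X=\sum_{j=0}^k(\Pi_j-\Pi_{j+1})X$, and split the $j$th term using $\Theta_{j+1}$ and $I-\Theta_{j+1}$. Since the kernels decrease,
$$
X=\sum_{j=0}^k(I-\Pi_{j+1})\big[\Pi_jX\Theta_{j+1}\big]+\sum_{j=1}^k\Pi_{j-1}\big[(I-\Pi_j)X(I-\Theta_j)\big].\tag{6}
$$
Moreover, $U_jXV_j=U_j[(I-\Pi_j)X(I-\Theta_j)]V_j$. Here $U_j$ is injective on $\operatorname{ran}(I-\Pi_j)$, and $V_j$ has dense range in $\operatorname{ran}(I-\Theta_j)$. Each bracket in the second sum therefore has the same rank as $U_jXV_j$. Adding the ranks proves the claim. ∎

## IV. Order of the Optimal Controller on a Finite Horizon

We now state the results for the two kinds of pattern. The plants that give the lower bounds are presented in Section VI, and the proofs are in the Appendix.

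### A. Nested Patterns

Fix $\tau$ and close the loop with $K^\star$. Consider the linear estimates of $x(\tau)$ from $y$ on $[0,\tau]$, and compare them by their error variance. We single out three kinds:

- The Kalman–Bucy estimate $\hat x_0$ is the best of all.
- The MVU estimate $\hat x_j$ is the best one whose *error* is free of $d_{\mathcal D_j}$. This is the estimate studied in [1], with $d_{\mathcal D_j}$ as the unknown input.
- The blind estimate $\check x_j$ is the best one whose *value* is free of $d_{\mathcal D_j}$.

**Theorem 1 (Finite memory for nested patterns).** *Let $\mathcal S$ be nested of depth $k$, and suppose that a feasible controller exists. Then $K^\star$ has order at most $(2k+1)n$.*

*If $H(t)$ has full column rank for all $t$, then the above estimates exist for every $\tau$, and $K^\star_\tau y$ is a linear function of*
$$
\hat x_0,\quad \hat x_1,\dots,\hat x_k,\quad \check x_1,\dots,\check x_k .
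$$

The order bound needs no assumption on $H$ or $F$. They may vanish or change rank. The next theorem shows that the bound cannot be lowered. Throughout, "almost every" refers to Lebesgue measure on the entries of $W_0$ and of the constant matrices in (1), with $T$ and the dimensions fixed.

**Theorem 2 (Sharpness).** *Let $n,k\ge1$, $l=m=(2k+1)n$ and $p=r=2kn$. There is a nested pattern of depth $k$ for which the optimal controller of almost every time-invariant plant has order exactly $(2k+1)n$.*

### B. Crossed Patterns

One might expect a crossing to increase the constant $2k+1$. In fact, it typically leaves no finite bound.

**Theorem 3 (Generic infinite order).** *Let $\mathcal S$ be any crossed pattern, and let $n\ge1$, $l\ge p$ and $m\ge r$. For almost every time-invariant plant, the controller (5) is feasible and $K^\star$ has infinite order.*

For time-varying plants, the obstruction persists when optimality is relaxed by any constant factor.

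**Theorem 4 (No approximate separation).** *Let $\mathcal S$ be any crossed pattern and let $\Lambda>0$. There is a regular plant with $n=1$, $l=p$, $m=r$ and analytic coefficients, depending on $\Lambda$, such that every feasible controller $K$ of finite order $\nu$ satisfies*
$$
J(K)\ \ge\ \frac{\Lambda T}{2\pi^3(2\nu+1)}\,J(K^\star)\ >\ 0 .
$$

Theorems 1, 3 and 4 give the following classification.

**Corollary 1.** *For a pattern $\mathcal S$, the following are equivalent, where the plants range over all systems (1) on $[0,T]$ that admit a feasible controller:*

1. *$\mathcal S$ is nested.*
2. *Every time-invariant plant has an optimal controller of finite order.*
3. *There are finite numbers $\nu$ and $c$, depending only on $\mathcal S$ and the dimensions, such that every plant has a feasible controller of order at most $\nu$ and cost at most $cJ(K^\star)$.*

## V. Order of the Optimal Controller in Steady State

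In this section the plant is time-invariant. Controllers are real rational, strictly proper and internally stabilizing, and their order is the McMillan degree. The cost is the squared $H_2$ norm of the closed-loop map from $(w,v)$ to $z$. We make the standard assumption of $H_2$ control.

**Assumption (A).** The pair $(A,B)$ is stabilizable and $(C,A)$ is detectable. For every real $\theta$, the matrix $\begin{bmatrix}A-\mathrm i\theta I&B\\M&N\end{bmatrix}$ has full column rank and $\begin{bmatrix}A-\mathrm i\theta I&W\end{bmatrix}$ has full row rank.

**Theorem 5 (Steady-state order).** *Among plants that satisfy (A) and admit a feasible controller, the following hold.*

1. *The optimal controller exists, is unique, and has order at most $n+nl(m+2p)$.*
2. *For a nested pattern of depth $k$, its order is at most $(2k+1)n$. This bound is attained for all $n,k\ge1$.*
3. *For every even $n$, there are a pattern and a plant with $l=m=3n$, $p=5n$ and $r=6n$ whose only feasible controller has order $3n^3/4$. For the same pattern and $l=p$, $m=r$, there is a nonempty open set of regular plants whose optimal controllers have order at least $3n^3/4-n$.*

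Thus the worst-case order is $\Theta(n^3)$ when $l,m,p,r\le6n$. For odd $n$, add an unused stable state to the example.

## VI. Illustrative Examples

In all four examples $x(0)=0$, and $z$ is padded with zeros to dimension $n+m$.

### A. A Plant That Needs All $2k+1$ Estimates

Consider a scalar state with $k$ sensor faults $d_i$ and $k$ noisily measured loads $d_i'$:
$$
\begin{gathered}
\dot x=-x+\textstyle\sum_{i=1}^kd_i'+w,\qquad y_0=x+v_0,\\
y_i=x+d_i+v_i,\qquad y_i'=d_i'+v_i'\qquad(1\le i\le k).
\end{gathered}\tag{7}
$$
The controls are $u_1,\dots,u_{k+1}$ and $u_1',\dots,u_k'$. Each should track $x$, so $z$ consists of all the differences $u_j-x$ and $u_j'-x$. For $j\le k$, both $u_j-x$ and $u_j'$ must be free of $\{d_i,d_i':i\ge j\}$.

The optimal controls are exactly the estimates in Theorem 1, and we show that none is redundant. Here the controls do not act on the state, which simplifies the calculation. By Theorem 2, this feature is not essential.

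### B. An Integrator With an Infinite-Dimensional Optimal Controller

Let $\rho=1/(5T)$ and
$$
\begin{gathered}
\dot x=\rho(u_1+d_1),\qquad y_1=d_1+v_1,\qquad y_2=x+d_2+v_2,\\
e_1=x+u_2,\qquad e_2=u_1,\qquad z=u .
\end{gathered}\tag{8}
$$
The output $e_1$ must be free of the load $d_1$, and the actuator command $e_2$ must be free of the sensor fault $d_2$. Either requirement alone gives an optimal order of at most three. With both, the optimal kernels solve a partial differential equation on $\Delta$, and every Hankel block of $K^\star$ has infinite rank.

### C. A Plant on Which Low-Order Controllers Are Far From Optimal

Keep the requirements and the cost of Example B. Put $\alpha(t)=e^{\Lambda(T-t)}$ and $\beta(t)=e^{\Lambda t}$, and let
$$
\begin{gathered}
\dot x=\sqrt\beta\,d_1,\qquad y_1=d_1+v_1,\qquad y_2=\beta d_1+d_2+v_2,\\
e_1=\sqrt\alpha\,x+\alpha u_1+u_2,\qquad e_2=u_1 .
\end{gathered}\tag{9}
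$$
Noise that enters at time $s$ can be offset at time $t$ through the actuator gain $\alpha(t)$ or through the sensor gain $\beta(s)$. The cheaper choice changes along the line $s+t=T$. A kernel of low rank cannot follow this change.

### D. A Plant That Needs Cubic Order

Let $n=2h$ and identify $\mathbb R^n$ with $\mathbb C^h$. Let $\zeta$ be a primitive $h$th root of unity. We use Weyl's clock and shift matrices, $Z=\operatorname{diag}(1,\zeta,\dots,\zeta^{h-1})$ and the cyclic shift $\Sigma$, which satisfy $Z\Sigma=\zeta\Sigma Z$.

Choose $c\in(0,1)$ so that the $h^2$ numbers $\zeta^i+c\zeta^{-j}$, $0\le i,j<h$, are distinct. This excludes only finitely many values of $c$. Put $G_0=\sum_{i,j=0}^{h-1}\Sigma^iZ^j$. With every signal below in $\mathbb R^n$, take $z=u$ and
$$
\begin{aligned}
\dot x&=-3x+Zu_2+c\Sigma u_3-G_0d_5, & y_1&=d_1+d_4+d_5+v_1,\\
y_2&=d_2+d_4+Z^{-1}d_5+v_2, & y_3&=d_3+d_4+\Sigma^{-1}d_5+v_3 .
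\end{aligned}\tag{10}
$$
The requirements are:

- (R1) $u_i$ is free of $d_j$ for distinct $i,j\in\{1,2,3\}$.
- (R2) $u_1-u_2$ and $u_1-u_3$ are free of $d_4$.
- (R3) $x+u_1$ is free of $d_5$.

Viewed over $\mathbb C$, these force $h^2$ distinct controller poles, each with a residue of full rank.

## VII. Conclusion

For linear controllers on a finite horizon, the filter-and-gain structure of [1] has an optimal counterpart of bounded order exactly when the rejection pattern is nested. The sharp order is then $(2k+1)n$. A single crossing makes infinite order typical when there are enough sensors and controls. In steady state the optimum is rational, but its order can be cubic in $n$.

Theorem 1 identifies the controller's memory but does not give equations for its gains. Finding them remains open, as does the rate at which finite-order controllers approach the optimum for a fixed plant with a crossed pattern.

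## Appendix

We first prove Theorem 1 by varying one Hankel block of the controller. We then show how to pass from one example to almost every plant, and use Examples A–C to prove Theorems 2–4. The steady-state theorem is proved last.

### A. Proof of Theorem 1

*1) Dependence on one Hankel block.* Fix $\tau$. Replace the block $K^\star_\tau$ by a variable Hilbert–Schmidt operator
$$
X:\mathcal P=L^2(0,\tau;\mathbb R^l)\to\mathcal F=L^2(\tau,T;\mathbb R^m),
$$
and keep the rest of the kernel fixed. Nothing before time $\tau$ depends on $X$. After $\tau$, a fixed feedback loop is driven by the state $x(\tau)$, by an additional control signal $Xy$, and by the future values of $\omega$ and $d$.

Consequently, in the closed-loop map from $b\in\{\omega,d\}$ to $a\in\{z,e\}$, only the past-to-future block depends on $X$. That block equals
$$
O_aR_b+U_aXV_b.\tag{11}
$$
The operators $R_b$ and $V_b$ map the past of $b$ to $x(\tau)$ and to the past of $y$, respectively. The operators $O_a$ and $U_a$ map $x(\tau)$ and the additional control, respectively, to the future of $a$. All four are bounded and independent of $X$.

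*2) The cost.* Closing a loop multiplies $P_{zu}$ and $P_{y\omega}$ by invertible operators. As in Proposition 1, $U_z$ is therefore bounded below and $V_\omega$ is onto. Give $\mathcal F$ the equivalent Hilbert norm $f\mapsto\|U_zf\|$, and give $\mathcal P$ the equivalent Hilbert norm $g\mapsto\min\{\|\omega\|:V_\omega\omega=g\}$.

All adjoints and projections below refer to these norms. Then $U_z^*U_z=I$ and $V_\omega V_\omega^*=I$. Expanding the square in (11) gives
$$
J=\text{const}+\|X-X_0\|^2,\qquad X_0=-U_z^*O_zR_\omega V_\omega^* .
$$
The operator $X_0$ factors through $\mathbb R^n$, so its rank is at most $n$.

*3) The rank bound.* Let $O_j,U_j$ and $R_j,V_j$ be the operators in (11) for the signals $e_{\mathcal E_j}$ and $d_{\mathcal D_j}$. Feasibility is equivalent to
$$
U_jXV_j=-O_jR_j,\qquad 1\le j\le k.\tag{12}
$$
By nestedness, both $\ker U_j$ and $\operatorname{ran}V_j$ decrease with $j$. In the notation of Lemma 1, this gives $U_i\Pi_j=0$ for $i\le j$, and $\Theta_{j+1}V_i=0$ for $i>j$.

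Adding $\Pi_jY\Theta_{j+1}$ to $X$ thus preserves (12), for every Hilbert–Schmidt operator $Y$. The optimal block $X=K^\star_\tau$ must therefore satisfy
$$
\Pi_jX\Theta_{j+1}=\Pi_jX_0\Theta_{j+1},\qquad 0\le j\le k.\tag{13}
$$
By (12) and (13), Lemma 1 applies with $\nu_1=\nu_2=n$. Hence $\operatorname{rk}K^\star_\tau\le(2k+1)n$.

*4) The estimates.* Suppose that $H$ has full column rank. Then $H^\dagger P_{yd}$ is the identity plus a Volterra operator, so each $V_j$ is bounded below.

An estimate $Ly$ of $x(\tau)$ has error variance
$$
\|LV_\omega-R_\omega\|^2=\text{const}+\|L-R_\omega V_\omega^*\|^2 .
$$
Its value is free of $d_{\mathcal D_j}$ when $LV_j=0$, and its error is free of $d_{\mathcal D_j}$ when $LV_j=R_j$. Orthogonal projection gives
$$
\hat x_0=R_\omega V_\omega^*y,\qquad \check x_j=R_\omega V_\omega^*\Theta_jy,\qquad \hat x_j=\check x_j+R_jV_j^\dagger y .
$$
By (13), the first sum in (6), applied to $y$, depends only on $\check x_1,\dots,\check x_k$ and $\hat x_0$. By (12) and $V_jV_j^\dagger=I-\Theta_j$,
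$$
U_j(I-\Pi_j)X(I-\Theta_j)y=-O_j(\hat x_j-\check x_j).
$$
Since $U_j$ is injective on $\operatorname{ran}(I-\Pi_j)$, the second sum in (6) depends only on the differences $\hat x_j-\check x_j$. ∎

### B. From One Example to Almost Every Plant

**Lemma 2.** *Fix the dimensions, the pattern and $0<\tau<T$. If one regular time-invariant plant has $\operatorname{rk}K^\star_\tau\ge\nu$, where $\nu$ is finite, then almost every time-invariant plant does.*

*Proof.* The regular plants form an open set $\Omega$ of full measure. Write the cost in (4) as $\text{const}+\langle Q-Q_0,\mathcal H(Q-Q_0)\rangle$, with $\mathcal H$ coercive. Write the constraints as $\mathcal LQ=\ell$, where $\ell$ has one scalar kernel for each element of $\mathcal S$.

On $\Omega$, both $P_{eu}F^\dagger$ and $H^\dagger P_{yd}$ have causal inverses. So $Q\mapsto P_{eu}QP_{yd}$ is onto the space of $r\times p$ kernels in $\mathcal K$, and $\mathcal L$ is onto as well. The minimizer is
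$$
Q^\star=Q_0+\mathcal H^{-1}\mathcal L^*(\mathcal L\mathcal H^{-1}\mathcal L^*)^{-1}(\ell-\mathcal LQ_0).\tag{14}
$$
The open-loop kernels and feedthrough terms are real analytic in the plant matrices, uniformly on $\Delta$. Products, adjoints and inverses preserve real analyticity. By (14) and (3), $K^\star$ is a real analytic map from $\Omega$ to $\mathcal K$.

Choose functions $f_i$ and $g_j$ such that $\det[\langle f_i,K^\star_\tau g_j\rangle]_{i,j=1}^\nu$ is nonzero at the given plant. This determinant is real analytic on $\Omega$.

The components of $\Omega$ are distinguished only by the signs of $\det H$ and $\det F$, when these matrices are square. Replacing $d_1$ by $-d_1$, or $e_1$ by $-e_1$, changes the corresponding sign and leaves $K^\star$ unchanged. The determinant is therefore not identically zero on any component, so its zero set has measure zero. ∎

We also need to extend Examples B and C to any pattern satisfying (2), with any $n\ge1$, $l\ge p$ and $m\ge r$. Keep $z=u$ and put
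$$
y_j=d_j+v_j\ \ (2<j\le p),\qquad y_j=v_j\ \ (p<j\le l),\qquad e_i=u_i\ \ (2<i\le r).
$$
Any extra states are identically zero, and the extra controls do not act on the state. The extended plant is regular.

The leading $2\times2$ block of a feasible $Q$ is feasible for the original example, and the other blocks only add nonnegative terms to the cost. Conversely, by (2), a feasible $Q$ for the example stays feasible when extended by zeros. The new optimum is thus the original one extended by zeros.

### C. Proof of Theorem 2

In Example A, each control can be optimized separately at each time $t$. Fix a control with index $j$. Set $\gamma=1$ if it is $u_j$ and $\gamma=0$ if it is $u_j'$, and put $c=k+1-j$. Write the control as
$$
\int_0^t\Big(\sum_{i=0}^k\kappa_i(s)y_i(s)+\sum_{i=1}^k\kappa_i'(s)y_i'(s)\Big)ds,
$$
and define
$$
\kappa=\sum_{i=0}^k\kappa_i,\qquad \chi(s)=e^{-(t-s)},\qquad \psi(s)=\int_s^te^{-(\sigma-s)}\kappa(\sigma)\,d\sigma .
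$$
The rejection requirements say that $\kappa_i=0$ and $\kappa_i'=\gamma\chi-\psi$ for $i\ge j$. For $i<j$ and a given $\kappa$, the best choices are $\kappa_i=\kappa/j$ and $\kappa_i'=0$. The tracking variance is then
$$
\|\chi-\psi\|^2+c\|\gamma\chi-\psi\|^2+\tfrac1j\|\kappa\|^2
=(1+c)\|\theta\chi-\psi\|^2+\tfrac1j\|\kappa\|^2+\text{const},
$$
where $\theta=(1+c\gamma)/(1+c)>0$.

Up to the constant, this is $\theta^2$ times the error variance of the filter with kernel $\kappa/\theta$ for the system $\dot\xi=-\xi+\sqrt{1+c}\,w$, $\xi(0)=0$, observed in white noise of intensity $1/j$. So the optimal $\kappa/\theta$ is the Kalman–Bucy kernel of that system. It is continuous in $(t,s)$. At $s=t>0$ it equals the Kalman gain, which is positive, while $\psi(t)=0$ and $\chi(t)=1$.

Let $\epsilon_i$ and $\epsilon_i'$ be the unit rows that select $y_i$ and $y_i'$. The row of $K^\star(t,t)$ for this control is
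$$
\frac{\kappa(t)}{j}\sum_{i<j}\epsilon_i+\gamma\sum_{i\ge j}\epsilon_i' .
$$
The rows for $u_1',\dots,u_k',u_{k+1}$ span $\epsilon_0,\dots,\epsilon_k$. The remaining rows then supply $\epsilon_1',\dots,\epsilon_k'$. Hence $K^\star(\tau,\tau)$ is invertible.

By continuity, the average of $K^\star$ over $(\tau,\tau+\delta)\times(\tau-\delta,\tau)$ is invertible for small $\delta$. This matrix factors through $K^\star_\tau$, so $\operatorname{rk}K^\star_\tau\ge2k+1$.

For general $n$, take $n$ independent copies. Require every copy of $u_j-x$ and $u_j'$ to be free of every copy of $\{d_i,d_i':i\ge j\}$. The pattern still has depth $k$. Blocks of $K$ between different copies have homogeneous constraints and only add variance, so they vanish at the optimum.

We obtain a regular plant of the stated dimensions with $\operatorname{rk}K^\star_\tau\ge(2k+1)n$. Lemma 2 and Theorem 1 complete the proof. ∎

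### D. Proof of Theorem 3

*1) Feasible controllers.* In Example B, let $\mathcal I$ denote integration from $0$. The signals
$$
\hat d_1=\eta_1=d_1+v_1,\qquad \hat d_2=\eta_2-\rho\mathcal I\eta_1=d_2+v_2-\rho\mathcal Iv_1
$$
are a causally invertible transformation of $\eta$. Express $u_1$ and $u_2+\rho\mathcal I(u_1+\hat d_1)$ in terms of them. The coefficient of $\hat d_2$ in the first is the response of $e_2$ to $d_2$. The coefficient of $\hat d_1$ in the second is the response of $e_1$ to $d_1$.

The feasible controllers are therefore exactly
$$
u_1=q_1\hat d_1,\qquad u_2=q_2\hat d_2-\rho\mathcal I(I+q_1)\hat d_1,\qquad q_1,q_2\in L^2(\Delta).
$$
Their cost is $\|q_1\|^2+\|q_2\|^2+\rho^2\|\lambda\|^2$, where $\lambda=1+a+b$ and
$$
a(t,s)=\int_s^tq_1(\sigma,s)\,d\sigma,\qquad b(t,s)=\int_s^tq_2(t,\sigma)\,d\sigma\tag{15}
$$
are the kernels of $\mathcal Iq_1$ and $q_2\mathcal I$. The cost is strictly convex, and it is stationary exactly when
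$$
q_1(t,s)=-\rho^2\int_t^T\lambda(\sigma,s)\,d\sigma,\qquad q_2(t,s)=-\rho^2\int_0^s\lambda(t,\sigma)\,d\sigma.\tag{16}
$$

*2) Analyticity.* Substituting (16) into (15) gives $\lambda+\rho^2\mathcal G\lambda=1$, where
$$
(\mathcal G\lambda)(t,s)=\int_s^t\!\!\int_\sigma^T\lambda(\sigma',s)\,d\sigma'd\sigma+\int_s^t\!\!\int_0^\sigma\lambda(t,\sigma')\,d\sigma'd\sigma .
$$
Let $\mathbb D\subset\mathbb C$ be the open disc with center $T/2$ and radius $T$. Integration along segments shows that $\mathcal G$ acts on bounded holomorphic functions on $\mathbb D^2$, with operator norm at most $2(2T)^2$ for the supremum norm.

Since $8\rho^2T^2=8/25$, the Neumann series gives a holomorphic solution with $|\lambda-1|\le8/17$. It is real, and hence positive, on $\Delta$. The kernels defined from it by (16) are stationary, so they are the optimal ones.

*3) Infinite rank.* By (15) and (16),
$$
\partial_t^2a=\partial_s^2b=\rho^2\lambda,\qquad \partial_ta(T,s)=0 .
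$$
Put $L_t=\rho^{-2}\partial_t^2-1$ and $L_s=\rho^{-2}\partial_s^2-1$. Then $L_sb=1+a$ and $L_t(1+a)=b$, so $L_tL_sb=b$. The analytic functions
$$
g_j(s)=(\partial_tL_t^{\,j}b)(T,s),\qquad j=0,1,2,\dots,
$$
therefore satisfy
$$
L_sg_0=0,\qquad L_sg_j=g_{j-1}\quad(j\ge1).
$$
Moreover, $g_0$ is not identically zero, because
$$
g_0(T)=q_2(T,T)=-\rho^2\int_0^T\lambda(T,\sigma)\,d\sigma<0 .
$$
If the $g_j$ satisfied a linear relation with highest index $j$, applying $L_s^{\,j}$ would give $g_0=0$. So they are linearly independent, and by analyticity they remain so on $(0,\tau)$.

Suppose that the Hankel block $b_\tau$ had finite rank. By continuity, all the functions $b(t,\cdot)$, $\tau\le t\le T$, would lie in one finite-dimensional subspace of $L^2(0,\tau)$. Their $t$-derivatives at $T$ would lie there too, and hence so would every $g_j$. This is a contradiction.

*4) Return to the controller.* With respect to the splitting at $\tau$, causal operators are block lower triangular. Those whose Hankel block has finite rank are closed under sums, products and causal inverses. They include $\mathcal I$ and $P_{yu}$.

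Since $b=Q^\star_{22}\mathcal I$, it follows from (3) that $K^\star_\tau$ has infinite rank for every $\tau$. Extend the example as in Appendix B, and apply Lemma 2 with $\tau=T/2$ and $\nu=1,2,\dots$. The union of the exceptional sets has measure zero. Feasibility of (5) follows from Proposition 1. ∎

### E. Proof of Theorem 4

In Example C, $K=Q$. Below, $\alpha=\alpha(t)$, $\beta=\beta(s)$ and $\mu(t,s)=\sqrt{\alpha\beta}$. Put $\hat d_1=y_1$ and $\hat d_2=y_2-\beta y_1$. As in Appendix D, the feasible controllers are
$$
u_1=q_1\hat d_1,\qquad u_2=q_2\hat d_2-(\mu+\alpha q_1)\hat d_1,
$$
and their cost is
$$
J=\iint_\Delta\Big(q_1^2+q_2^2+(\mu+\alpha q_1+\beta q_2)^2\Big)\,ds\,dt .
$$
Pointwise minimization gives
$$
0<J(K^\star)=\iint_\Delta\frac{\alpha\beta\,ds\,dt}{1+\alpha^2+\beta^2}\le\iint_\Delta\frac{ds\,dt}{2\cosh\big(\Lambda(T-t-s)\big)}\le\frac{\pi T}{2\Lambda}.\tag{17}
$$

Now let $K$ be feasible of order at most $\nu$, and put $\phi=-\sqrt{\alpha/\beta}\,q_1$. Minimize the integrand over $q_2$ and use $\beta\ge1$. The integrand is at least
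$$
\frac\beta\alpha\phi^2+\frac{\alpha\beta}{1+\beta^2}(1-\phi)^2\ \ge\ \frac\beta\alpha\phi^2+\frac{\alpha}{2\beta}(1-\phi)^2\ \ge\ \frac12\big(\phi-\mathbf 1_{s<T-t}\big)^2 .
$$

Restrict to the square $s<T/2<t$. Since $q_1=K_{11}$, the kernel $\phi$ has rank at most $\nu$ there. After the reflection $t\mapsto T-t$, the indicator is the kernel of integration on $(0,T/2)$. Its singular values are $T/((2j-1)\pi)$, $j\ge1$. The Schmidt–Eckart–Young theorem on best low-rank approximation gives
$$
J(K)\ge\frac12\sum_{j>\nu}\frac{T^2}{\pi^2(2j-1)^2}\ge\frac{T^2}{4\pi^2(2\nu+1)} .
$$
Dividing by (17) proves the bound for the example. It carries over to the extension in Appendix B, since passing to the leading $2\times2$ block increases neither the order nor the cost. ∎

### F. Proof of Theorem 5

We identify a stable system with its impulse response. Its McMillan degree is the rank of its Hankel operator. We use two standard facts.

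**(F1)** [17, Chs. 12 and 14]. Under (A), the strictly proper stabilizing controllers correspond bijectively to parameters $Q\in RH_2$. The parameter is attached to the $n$-state LQG controller, from its innovation to the control, so $\deg K\le n+\deg Q$. After a constant rescaling of $Q$, the cost is $J_0+\|Q\|_2^2$. The closed-loop map from $d$ to $e$ is $\Phi_1+\Phi_2Q\Phi_3$, where $\begin{bmatrix}\Phi_1&\Phi_2\\\Phi_3&0\end{bmatrix}$ is the stable $2n$-state system formed by the plant and the LQG controller. The block $\Phi_1$ is strictly proper, and $\Phi_3$ has a realization with $n$ states.

**(F2)** The kernel in $H_2$ of a matrix over $RH_\infty$ is either zero or $\Psi H_2$, with $\Psi$ rational and inner. Indeed, the Smith form over $RH_\infty$ gives a basis of the kernel that is left invertible over $RH_\infty$, and inner–outer factorization normalizes it [18]. In particular, rational functions are dense in the kernel.

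*1) Existence and the general bound.* Stack the entries of $Q$ into a vector $q$, as in [14], and let $q_0\in RH_2$ be feasible. By (F2), the feasible set in $H_2$ is $\{q_0\}$ or $q_0+\Psi H_2$. In the second case its unique element of least norm is $q_0-\Psi P_+(\Psi^*q_0)$, where $P_+$ projects onto $H_2$. This is rational, which proves existence and uniqueness.

Regard the impulse response $Q(t)$ as the input of a linear system whose output is the impulse response of $\Phi_1+\Phi_2Q\Phi_3$. Forming $Q\Phi_3$ takes $n$ states for each of $m$ rows. Applying $[\Phi_1\ \Phi_2]$ takes $2n$ states for each of $p$ columns, and $\Phi_1$ enters only through the initial state. The optimal $Q$ is thus the $L^2$ input of least norm that holds certain outputs of an $n(m+2p)$-state system at zero.

Such a least-norm input depends linearly on the initial state, on the subspace where it exists. Each tail $Q(\cdot+\sigma)$ is the least-norm input for the state reached at time $\sigma$, since otherwise $Q$ could be improved. The tails therefore span a space of dimension at most $n(m+2p)$.

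The Hankel operator of $Q$ is
$$
(\Gamma g)(t)=\int_0^\infty Q(t+\sigma)g(-\sigma)\,d\sigma ,\qquad t>0 .
$$
Its range lies in the span of the columns of the tails, and each tail has $l$ columns. Hence $\deg Q\le nl(m+2p)$.

*2) Nested patterns.* Apply Lemma 1 to $X=\Gamma$. Let $U_j$ be the rows $\mathcal E_j$ of $\Phi_2$, acting on $(0,\infty)$. Let $V_j$ be the columns $\mathcal D_j$ of $\Phi_3$, acting on $(-\infty,0)$. Formula (11) holds at time $0$, with the joint $2n$-dimensional state in place of $x(\tau)$. Feasibility thus gives $\operatorname{rk}(U_j\Gamma V_j)\le2n$.

Let $f\in\operatorname{ran}\Pi_j$ and $g\in\operatorname{ran}\Theta_{j+1}$, and put $\tilde g(t)=g(-t)$. These conditions say that the rows $\mathcal E_j$ of the convolution $\Phi_2*f$ vanish, and that the columns $\mathcal D_{j+1}$ of $\tilde g^\top*\Phi_3$ vanish. Here $\mathcal E_0=\mathcal D_{k+1}=\emptyset$.

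If $f$ and $\tilde g$ have rational transforms, then $Q+\varepsilon f*\tilde g^\top$ is feasible for every real $\varepsilon$. Optimality gives
$$
\langle f,\Gamma g\rangle=\langle Q,f*\tilde g^\top\rangle=0 .
$$
By the density in (F2) and the boundedness of $\Gamma$, it follows that $\Pi_j\Gamma\Theta_{j+1}=0$. Lemma 1, with $\nu_1=0$ and $\nu_2=2n$, gives $\deg Q\le2kn$. Hence $\deg K^\star\le(2k+1)n$.

For sharpness, take $n$ copies of Example A, which satisfy (A). The calculation in Appendix C applies with the integrals over $(-\infty,t)$ and the stationary Kalman–Bucy filter. It shows that the impulse response of $K^\star$ at $0^+$ is an invertible matrix of size $(2k+1)n$. Every realization therefore has at least that many states.

*3) The cubic lower bound.* Example D is stable and satisfies (A), and its measurement does not depend on $u$. By (R1), $K$ is block diagonal. By (R2), $K=\operatorname{diag}(X,X,X)$. By (R3), the impulse response from $d_5$ to $x$ is $-X(t)$. Substitution in (10) gives
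$$
\dot X=-3X-\mathcal MX,\qquad X(0)=G_0,\qquad \mathcal MX:=ZXZ^{-1}+c\Sigma X\Sigma^{-1}.
$$
The operator norm of $\mathcal M$ is less than $2$, so $X$ is stable. It defines the only feasible controller.

Since $\mathcal M(\Sigma^iZ^j)=(\zeta^i+c\zeta^{-j})\Sigma^iZ^j$, we have
$$
X(t)=\sum_{i,j=0}^{h-1}e^{-(3+\zeta^i+c\zeta^{-j})t}\,\Sigma^iZ^j .
$$
As a complex system, $X$ has $h^2$ distinct simple poles, each with a residue of rank $h$. Its Hankel operator has complex rank $h^3$, and hence real rank $2h^3$. Thus $\deg K=6h^3=3n^3/4$.

To obtain regular plants, add $2n$ sensors that read only noise and $3n$ controls that enter only the cost. Then $l=p$ and $m=r$. This plant and all nearby plants are stable and satisfy (A). We may therefore use the parametrization (3)–(4), with $Q\in RH_2$.

The constraint map, restricted to the nine original blocks of $Q$, is invertible over $RH_\infty$. Indeed, for arbitrary right-hand sides, (R1) determines the off-diagonal blocks, and (R2) determines $Q_{22}$ and $Q_{33}$ from $Q_{11}$. Then (R3) determines $Q_{11}$ through $I+\mathcal M/(s+3)$, where $s$ is the Laplace variable, and this matrix has a stable proper inverse.

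Invertibility persists under small perturbations of the plant. So every nearby plant has a rational feasible point, and its constraint map on $H_2$ is onto. By (F2), the rational feasible points are dense among those in $H_2$. The optimal $Q$ is therefore given by (14) and varies continuously in $H_2$.

Choose compactly supported test functions that exhibit a nonzero minor of size $3n^3/4$ in the Hankel operator of the optimal $Q$. This minor is continuous in $H_2$, so $\deg Q\ge3n^3/4$ for all nearby plants. Since $Q$ is a closed-loop map, $\deg Q\le n+\deg K^\star$. Finally, the nearby plants with invertible $H$ and $F$ form a nonempty open set. ∎
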